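# The Cost of Normal Fuzzy Sets in Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fuzzy Q-iteration is a convergent algorithm for control problems with continuous states. It is usually stated for normal fuzzy sets, whose membership functions reach 1 at their centers. We ask what this convention costs in the return of the computed policy, and show that it halves the order of accuracy. On smooth, nondegenerate problems with $n$ state variables and $N$ fuzzy sets, the best worst-case loss is of order $N^{-2/n}$ with normal sets, and of order $N^{-4/n}$ when normality is dropped. The faster rate is attained by the unchanged algorithm, although its value function remains only second-order accurate. For analytic regulation problems with bounded inputs, this rate holds at almost every state whose optimal trajectories approach the goal without touching the state bounds. If such a problem is linear-quadratic, the state resolution drops out of the bound altogether.**

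## I. Introduction

Reinforcement learning (RL) with continuous states requires an approximate value function. Approximators that form convex combinations of stored values, called averagers, are attractive because value iteration with them always converges [3], [4]. Their drawback is limited accuracy: positive approximation operators generally saturate at second order [5]. A controller, however, is judged by its return, and not every error in the value function affects the return.

Fuzzy Q-iteration, due to Buşoniu, Ernst, De Schutter, and Babuška [1], [2], uses an averager whose weights are membership degrees. Its consistency is proven in [1] for normal fuzzy sets, and normality is presented there as a matter of convenience. The same paper reports that refining the partition sometimes makes the policy worse, even with linear dynamics and a quadratic reward. We ask whether normality is in fact harmless, and how good the policy can be made without it.

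The standard bounds on the loss of a greedy policy are linear in the approximation error [2], [6]. This includes the bounds for non-interpolating averagers in [7]. For concave problems with piecewise linear interpolation at resolution $\delta$, Santos and Vigo-Aguiar [8] obtain errors $O(\delta^2)$ in the value and $O(\delta)$ in the action, which correspond to a loss $O(\delta^2)$. We know of no better order for averagers. Interpolating cubic splines can be more accurate [9], but they forfeit the contraction property and can be unstable [10]. Romero et al. [11] recently showed that, with multilinear weights, the local gain of the interpolated policy need not approach the optimal gain.

In this paper, we determine the attainable orders. Suitable non-normal membership functions exist for any centers and give a loss $O(\delta^4)$. No fuzzy partition has a better worst-case order, and no normal partition does better than $\delta^2$. A given loss can thus be reached with the square root of the number of fuzzy sets, up to a constant. When the optimal actions are interior, a linear combination of $s$ runs gives $O(\delta^{4s})$.

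The explanation is that a fuzzy partition acts as noise on the state. Normality forces this noise to vanish at the centers, so its variance oscillates from center to center and distorts the choice of actions. Noise with constant moments shifts the Q-values smoothly, and barely moves their maximizer.

Several ingredients are borrowed. Making the moments of a rounding error independent of the signal is the principle of dithering [12]. Fleming [13] and Mohamed et al. [14] show, in the opposite direction to ours, that a noise-free optimal controller is fourth-order optimal under small noise. Wang et al. [15] show in a statistical setting that regularity of the Q-error in the action accelerates the convergence of the policy.

Sections II and III describe the problem and the algorithm. Sections IV and V prove the upper and lower bounds. Section VI verifies our regularity assumption for regulation problems, and Section VII concludes.

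## II. Reinforcement Learning

The state space $X\subset\mathbb R^n$ and the action space $U\subset\mathbb R^m$ are compact boxes. The dynamics $f:X\times U\to X$ and the reward $\rho:X\times U\to\mathbb R$ are continuous, and the discount factor is $\gamma\in(0,1)$. For a function $Z$ of the state, write

$$Q_Z(x,u)=\rho(x,u)+\gamma Z(f(x,u)).$$

The optimal value function $V^*$ is the unique bounded solution of $V^*=\max_uQ_{V^*}$. Both $V^*$ and $Q^*=Q_{V^*}$ are continuous.

The *gap* of an action is $\Gamma(x,u)=V^*(x)-Q^*(x,u)\ge0$. The *loss* $L^h(x_0)$ of a policy $h$ is $V^*(x_0)$ minus its discounted return from $x_0$. Telescoping along its trajectory gives

$$L^h(x_0)=\sum_{k\ge0}\gamma^k\,\Gamma(x_k,h(x_k)).\tag{1}$$

Vector norms are Euclidean. The positive constants $c,C$ may change between lines, but do not depend on the resolutions.

## III. Fuzzy Q-iteration

A *fuzzy partition* consists of centers $z_1,\dots,z_N\in X$ and membership functions $\varphi_i:X\to[0,1]$ with $\sum_i\varphi_i=1$. It is *normal* if $\varphi_i(z_i)=1$ for all $i$, as required by Assumption 1.2 of [1]. Given a finite set $U_0=\{u_1,\dots,u_M\}\subset U$, the algorithm repeats the update

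$$\theta_{i,j}\leftarrow\rho(z_i,u_j)+\gamma\max_{j'}\sum_{i'}\varphi_{i'}(f(z_i,u_j))\,\theta_{i',j'}.$$

We use this same update for non-normal partitions. It is always a $\gamma$-contraction in the maximum norm, and so converges to a unique $\theta^*$.

Put $\widehat Q(x,u_j)=\sum_i\varphi_i(x)\theta^*_{i,j}$ and $\widehat V(x)=\max_j\widehat Q(x,u_j)$. Let $\widehat h(x)$ be any maximizing action. With the operator $SF(x)=\sum_i\varphi_i(x)F(z_i)$, which acts on the state argument only,

$$\widehat Q=SQ_{\widehat V}\quad\text{on }X\times U_0.\tag{2}$$

The resolutions are $\delta_x=\max_x\min_i\|x-z_i\|$ and $\delta_u=\max_u\min_j\|u-u_j\|$. In all upper bounds, $U_0$ is a product grid that includes the endpoints of each axis. The lower bounds hold for any $U_0$.

## IV. Performance Analysis

This section proves the fourth-order bound on sets of states where the optimal control is nondegenerate. Elsewhere, $V^*$ may have kinks.

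*Assumption 1 (Regular set):* The compact set $K$ has an open neighborhood $\Omega\subset\operatorname{int}X$, with an optimal policy $h^*$ on $\Omega$ and closed loop $g(x)=f(x,h^*(x))$, such that:

1.1. *(Smoothness)* $V^*$ and $h^*$ are $C^\infty$ on $\Omega$, and $f,\rho$ are $C^\infty$ near the graph of $h^*$.

1.2. *(Quadratic gap)* $\Gamma(x,u)\ge c\|u-h^*(x)\|^2$ on $K\times U$.

1.3. *(Stability)* $g(K)\subset\operatorname{int}K$, and the Jacobians $Dg^k$ of the iterates of $g$ are uniformly bounded on $K$.

The action $h^*(x)$ may lie on the boundary of $U$.

Fix a number $\nu$ and a bounded random vector $\xi$ that has the same law as $-\xi$.

*Assumption 2 (Balanced partition of degree $p$ and radius $r$):*

2.1. *(Locality)* For all $x\in X$, $\varphi_i(x)=0$ if $\|z_i-x\|>\nu r$.

2.2. *(Constant moments)* For $x\in K$ and all multi-indices with $|\alpha|\le p$,

$$\sum_i\varphi_i(x)(z_i-x)^\alpha=r^{|\alpha|}\,\mathbb E\,\xi^\alpha.$$

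Such partitions, with $r$ proportional to $\delta_x$, are constructed at the end of this section.

Let $U(x)=\{u\in U:\|u-h^*(x)\|\le\eta\}$. Fix $\eta>0$ so small that, on the set

$$\mathcal N=\{(y,u):\|y-x\|\le\eta\text{ and }u\in U(x)\text{ for some }x\in K\},$$

the functions $f,\rho$ are smooth and $f$ takes values in $\operatorname{int}K$. Write $\varepsilon=r^2$. We first show that the error of $\widehat Q$ is smooth, up to a small remainder.

*Lemma 1 (Expansion):* Let $K$ be regular and $l\ge2$. If $l>2$, assume also that $h^*(K)\subset\operatorname{int}U$. There are smooth functions $G_j$ on $\mathcal N$, determined by the problem and by $\xi$, such that every balanced partition of degree $2l-1$ satisfies

$$\widehat Q(x,u)=Q^*(x,u)+\sum_{j=1}^{l-1}\varepsilon^jG_j(x,u)+O(\varepsilon^l+\delta_u^2)\tag{3}$$

uniformly in $x\in K$ and $u\in U_0\cap U(x)$, for small $r$ and $\delta_u$.

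*Proof:* *Step 1 (Localization).* Let $\omega$ be the modulus of continuity of $Q^*$. From (2) and locality,

$$\sup_{X\times U_0}|\widehat Q-Q^*|\le\frac{\omega(\nu r)+\omega(\delta_u)}{1-\gamma}\to0.\tag{4}$$

For small $r,\delta_u$, Assumption 1.2 therefore gives $\widehat h(x)\in U(x)$ on $K$, and we may take $\nu r\le\eta$. The restriction of $\widehat V$ to $K$ is then the fixed point of

$$\mathcal BZ(x)=\max_{u\in U_0\cap U(x)}SQ_Z(x,u).$$

This operator reads $Z$ only on $K$ and is a $\gamma$-contraction. Thus, for any bounded $Z$,

$$\sup_K|\widehat V-Z|\le(1-\gamma)^{-1}\sup_K|\mathcal BZ-Z|.\tag{5}$$

*Step 2 (A linear equation).* If $w$ is smooth near $K$, then

$$W=w+\gamma\,W\circ g\tag{6}$$

has the solution $W=\sum_k\gamma^kw\circ g^k$, which is smooth near $K$. Indeed, for $j\ge2$, the derivative $D^jg^{k+1}$ equals $Dg(g^k)D^jg^k$ plus a polynomial, with bounded coefficients, in the lower derivatives of $g^k$. Unrolling this recursion and using Assumption 1.3 shows, by induction on $j$, that $D^jg^k$ grows at most polynomially in $k$. This holds on a neighborhood that $g$ maps into $K$, so the series can be differentiated termwise there.

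*Step 3 (An approximate fixed point).* Let $\mathcal L_j=\mathbb E(\xi\cdot\nabla_x)^{2j}/(2j)!$. For smooth $W_j$ to be chosen, put

$$Z=V^*+\sum_{j=1}^{l-1}\varepsilon^jW_j,\qquad H_\varepsilon=\sum_{j=0}^{l-1}\varepsilon^j\mathcal L_jQ_Z.$$

The odd moments of $\xi$ vanish, so Taylor's formula gives $SQ_Z=H_\varepsilon+O(\varepsilon^l)$ for $x\in K$ and $u\in U(x)$. Let $G_j$ be the coefficient of $\varepsilon^j$ in $H_\varepsilon$. We choose the $W_j$ so that

$$\max_{u\in U_0\cap U(x)}H_\varepsilon(x,u)=Z(x)+O(\varepsilon^l+\delta_u^2).\tag{7}$$

Suppose first that $l=2$. We have $G_1=\mathcal L_1Q^*+\gamma W_1\circ f$. Let $W_1$ solve (6) with $w(x)=(\mathcal L_1Q^*)(x,h^*(x))$, so that $G_1(x,h^*(x))=W_1(x)$. With $t=\|u-h^*(x)\|$,

$$H_\varepsilon(x,u)-Z(x)=-\Gamma(x,u)+O(\varepsilon t+\varepsilon^2).$$

Since $\Gamma\ge ct^2$, this is at most $C\varepsilon^2$. For the lower bound, take the grid action $u^\circ$ nearest to $h^*(x)$. It agrees with $h^*(x)$ in the saturated coordinates, and $\nabla_u\Gamma(x,h^*(x))$ vanishes in the others. Hence

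$$\Gamma(x,u^\circ)\le C\delta_u^2,\tag{8}$$

and (7) follows.

If $l>2$, then $h^*(x)$ is an interior, nondegenerate maximizer. By the implicit function theorem, it continues to a critical point of $H_\varepsilon(x,\cdot)$ whose value $\bar H(x,\varepsilon)$ is smooth near $K\times\{0\}$. For $x\in K$ and small $\varepsilon$, this point is the maximizer over $U(x)$. Rounding it to $U_0$ costs $O(\delta_u^2)$.

Start with all $W_j=0$, and suppose inductively that $\bar H-Z=\varepsilon^jw+O(\varepsilon^{j+1})$ with $w$ smooth. Adding $\varepsilon^jW_j$ to $Z$ adds $\varepsilon^j\gamma W_j\circ g+O(\varepsilon^{j+1})$ to $\bar H$. The solution of (6) therefore cancels the term of order $j$. Doing this for $j=1,\dots,l-1$ proves (7).

By (5) and (7), $\widehat V=Z+O(\varepsilon^l+\delta_u^2)$ on $K$. Substituting in (2) gives (3). ■

*Proposition 1 (Upper bounds):* Let $K$ be regular. The following hold for all sufficiently small $r$ and $\delta_u$.

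1.1. *(Fourth order)* A balanced partition of degree 3 gives

$$\sup_KL^{\widehat h}\le C(r^4+\delta_u^2).$$

1.2. *(Linear-quadratic case)* If, moreover, $f$ is locally affine and $\rho,V^*$ are locally quadratic on the sets in Assumption 1.1, then $\sup_KL^{\widehat h}\le C\delta_u^2$.

1.3. *(Richardson extrapolation)* Suppose that $h^*(K)\subset\operatorname{int}U$. For $j=1,\dots,s$, compute $\widehat Q_j$ with a balanced partition of degree $4s-1$ and radius $r\sqrt j$, using the same $\xi$ and $U_0$. A policy greedy in $\sum_{j=1}^s(-1)^{j-1}\binom sj\widehat Q_j$ has loss at most $C(r^{4s}+\delta_u^2)$ on $K$.

*Proof:* We prove 1.1 and 1.3 together, taking $s=1$ for the former. Call the linear combination $\bar Q$. Its coefficients sum to 1 and annihilate $j,\dots,j^{s-1}$. Lemma 1 with $l=2s$ gives

$$\bar Q=Q^*+\varepsilon^sG_\varepsilon+O(\varepsilon^{2s}+\delta_u^2),$$

where $G_\varepsilon$ is Lipschitz in $u$, uniformly in $\varepsilon$.

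By (4), a greedy action $u$ at $x\in K$ lies in $U(x)$, so the next state is in $K$. Put $t=\|u-h^*(x)\|$. From $\bar Q(x,u)\ge\bar Q(x,u^\circ)$ and (8),

$$\Gamma(x,u)\le C\varepsilon^st+C(\varepsilon^{2s}+\delta_u^2).$$

By Assumption 1.2, $C\varepsilon^st\le\frac12\Gamma(x,u)+C'\varepsilon^{2s}$. Thus $\Gamma(x,u)\le C(\varepsilon^{2s}+\delta_u^2)$, and (1) gives the result.

In case 1.2, $w$ and $W_1$ are locally constant. On the connected set $\{y:\|y-x\|\le\eta\}\times U(x)$, the function $Q^*$ is a single quadratic and $W_1\circ f$ is constant. Therefore $SQ_Z(x,u)=Q^*(x,u)+\varepsilon W_1(x)$ exactly. By (5) and (8),

$$\widehat Q(x,u)=Q^*(x,u)+\varepsilon W_1(x)+O(\delta_u^2).$$

The middle term does not depend on $u$, so the greedy action has gap $O(\delta_u^2)$. ■

For comparison, the triangular partitions of [1] are local and reproduce affine functions, so $SQ^*=Q^*+O(\delta_x^2)$ for $x\in K$ and $u\in U(x)$. Using (5) with $Z=V^*$, and then (8) and (1), gives

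$$\sup_KL^{\widehat h}\le C(\delta_x^2+\delta_u^2).\tag{9}$$

### Balanced fuzzy partitions

On an equidistant grid of spacing $r$, it suffices to replace triangles by cubic B-splines. A scalar state at relative position $t\in[0,1]$ in its cell receives the memberships

$$\tfrac16(1-t)^3,\quad\tfrac16(3t^3-6t^2+4),\quad\tfrac16(-3t^3+3t^2+3t+1),\quad\tfrac16t^3$$

at the four surrounding centers. Their first three moments about the state are $0$, $r^2/3$, and $0$, for every $t$. Products over the axes are thus balanced of degree 3, with $\xi$ uniform on $[-1,1]^n$. Near $\partial X$, copy the memberships of the nearest state at which all the required centers exist. These fuzzy sets have height $(2/3)^n$.

A regular grid is not needed.

*Lemma 2 (Arbitrary centers):* For every $n$ and $p$, there are $\xi$, $\nu$, and $C_p$ such that any centers admit a balanced partition of degree $p$ and radius $r$, whenever $C_p\delta_x\le r\le\operatorname{dist}(K,\partial X)$.

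*Proof:* Let $\xi$ have a smooth, even density supported in the unit ball. For $x$ at distance at least $r$ from $\partial X$, let $z$ be the center nearest to $x+r\xi$. Put $\zeta=(z-x)/r$, so that $\|\zeta-\xi\|\le1/C_p$. We seek a polynomial $P_x$ of degree at most $p$ with

$$\mathbb E[P_x(\xi)\zeta^\alpha]=\mathbb E[\xi^\alpha-\zeta^\alpha],\qquad|\alpha|\le p.$$

The matrix of this linear system is within $O(1/C_p)$ of the invertible Gram matrix $(\mathbb E\,\xi^{\alpha+\beta})$. Its right-hand side is $O(1/C_p)$. For large $C_p$, there is therefore a solution with $|P_x|\le1/2$ on the unit ball.

The memberships $\varphi_i(x)=\mathbb E[(1+P_x(\xi))\mathbf 1_{\{z=z_i\}}]$ are nonnegative, sum to 1, and have the required moments. Extend them to the boundary layer by copying, as above. Locality holds with $\nu=2+\sqrt n$. ■

## V. Lower Bounds

We now show that the orders 2 and 4 cannot be improved. No continuity or locality of the membership functions is assumed.

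Let $X=U=[-1,1]^n$. Let $K$ and $K'$ be the closed balls of radii $1/2$ and $1/4$ around the origin, and put $\tau=1/32$. Fix a smooth, nondecreasing $\chi$ with $\chi(t)=t$ for $t\le\tau^2$, which is constant for $t\ge4\tau^2$. The *test problems* are

$$f(x,u)=b+\beta u,\qquad\rho(x,u)=-\|u-x\|^2+v(x)-\gamma v(f(x,u)).\tag{10}$$

Here $\beta\in\{0,1/2\}$ and $\|b\|\le1/8$. Either $v=0$, or $v(x)=\|x\|^2-\chi(\|x-y\|^2)$ with $\|y\|\le\tau$. The terms in $v$ form a smooth shaping reward [16].

In every test problem, $V^*=v$, $h^*(x)=x$, and $\Gamma(x,u)=\|u-x\|^2$. The set $K$ is regular, and all the bounds used in Section IV are uniform over this family.

Given a partition and $U_0$, let $\Lambda$ be the supremum of $L^{\widehat h}(x)$ over the test problems and over $x\in K$. Let $y_1$ be a point of the ball $\|y\|\le\tau$ farthest from the centers, and put

$$d=\min\{\tau,\ \min_i\|y_1-z_i\|\}.$$

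Comparing volumes gives $d\ge\tau N^{-1/n}$.

*Proposition 2 (Order barriers):* Every fuzzy partition has $\Lambda\ge(\gamma d^2/12)^2$. Every normal partition has $\Lambda\ge(\gamma d/384)^2$.

*Proof:* Put $\kappa=\sqrt\Lambda$, which is positive because $U_0$ is finite. We may assume $\kappa\le d/8$, since otherwise both claims hold. By (1), in every test problem,

$$\|\widehat h(x)-x\|\le\kappa\quad\text{on }K.\tag{11}$$

In particular, each point of $K$ is within $\kappa$ of $U_0$. Define

$$\mu(x)=\sum_i\varphi_i(x)z_i,\qquad\sigma^2(x)=\sum_i\varphi_i(x)\|z_i-\mu(x)\|^2,$$

and put $e=\widehat V-v$. Substituting (10) in (2) gives $e=E+\Phi$, where

$$E=Sv-v-\sigma^2,\qquad\Phi(x)=\max_{u\in U_0}\big[\gamma e(b+\beta u)-\|u-\mu(x)\|^2\big].$$

The maximum is attained at $\widehat h(x)$.

*Step 1 (The bias is small).* For $\beta=0$, the action $\widehat h(x)$ is a point of $U_0$ nearest to $\mu(x)$. Suppose that $x\in K'$ and $t=\|\mu(x)-x\|>3\kappa$. Moving a distance $3\kappa$ from $x$ toward $\mu(x)$ gives a point of $K$, so some action is within $t-2\kappa$ of $\mu(x)$. But (11) places $\widehat h(x)$ at distance at least $t-\kappa$, a contradiction. Hence $\|\mu(x)-x\|\le3\kappa$ on $K'$.

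*Step 2 ($\Phi$ varies slowly).* From now on, $\beta=1/2$. If $x,x'\in K'$ and $\|x-x'\|\le\kappa$, then $\|\widehat h(x)-\mu(x')\|\le5\kappa$. Trying the action $\widehat h(x)$ at $x'$ gives $\Phi(x')\ge\Phi(x)-25\kappa^2$. Subdividing a segment yields

$$|\Phi(x)-\Phi(x')|\le25\kappa(\|x-x'\|+\kappa)\quad\text{for all }x,x'\in K'.\tag{12}$$

*Step 3 ($E$ varies slowly).* Take any $y_0$ with $\|y_0\|\le3\tau$, and let $\ell=\|y_0-y_1\|$. Choose $u\in U_0$ within $\kappa$ of $2y_0$, and select the test problem with $b=y_0-u/2$. Put

$$\bar x=2(y_1-b),\qquad y'=b+\widehat h(\bar x)/2.$$

The points $u,\bar x,y_0,y'$ lie in $K'$. Moreover, $\|u-\bar x\|=2\ell$ and $\|y'-y_1\|\le\kappa/2$. The definition of $\Phi$ gives

$$\gamma e(y_0)\le\Phi(u)+9\kappa^2,\qquad\gamma e(y')\ge\Phi(\bar x).$$

Applying (12) to the pairs $(u,\bar x)$ and $(y_0,y')$, we obtain

$$E(y_0)-E(y')\le75\kappa(\ell+\kappa)/\gamma.\tag{13}$$

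*Step 4 (Arbitrary partitions).* Take $v=\|x\|^2-\psi$ with $\psi(x)=\chi(\|x-y_1\|^2)$. Then

$$E=\|\mu\|^2-\|x\|^2+\psi-S\psi,$$

and $\big|\|\mu\|^2-\|x\|^2\big|\le3\kappa$ on $K'$. Choose $y_0$ with $\ell=2\tau$. Since $\psi$ is maximal there, $E(y_0)\ge-3\kappa$. Since $\psi\ge d^2$ at every center, $E(y')\le3\kappa+\kappa^2/4-d^2$. Now (13) gives $d^2\le12\kappa/\gamma$, which is the first claim.

*Step 5 (Normal partitions).* If $d=\tau$, the second claim follows from the first. Otherwise, let $y_0$ be a center at distance $d$ from $y_1$, and take $v=0$, so that $E=-\sigma^2$. Normality gives $\sigma^2(y_0)=0$. Every center is at distance at least $d-7\kappa/2\ge d/2$ from $\mu(y')$, so $\sigma^2(y')\ge d^2/4$. By (13), $d^2/4\le75\kappa(9d/8)/\gamma$, which implies $\kappa\ge\gamma d/384$. ■

Combining Proposition 2 with Proposition 1.1 and (9) answers our question.

*Corollary 1 (The cost of normality):* The infimum of $\Lambda$ over all finite action sets and all partitions with at most $N$ fuzzy sets is $\Theta(N^{-4/n})$. Over normal partitions, it is $\Theta(N^{-2/n})$.

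For triangular partitions, the second-order loss also occurs on average, in one fixed linear-quadratic problem.

*Proposition 3 (Average loss):* Let $f(x,u)=u/2$ and $\rho(x,u)=-\|u-x\|^2$. An equidistant triangular partition of small spacing $r$ has $\int_KL^{\widehat h}\,dx\ge cr^2$ for every $U_0$. Cubic B-splines on the same centers have $\sup_KL^{\widehat h}\le C\delta_u^2$.

*Proof:* The second statement is Proposition 1.2. For triangles, $\mu(x)=x$ and $E=-\sigma^2$. The variance $\sigma^2$ vanishes at the centers, equals $nr^2/4$ at the cell midpoints, and has Lipschitz constant $\sqrt n\,r$.

Fix a center $y_0$ with $\|y_0\|\le1/8$, and an adjacent midpoint $y_1$. Suppose that $\|\widehat h(x)-x\|\le\kappa\le r$ on the two balls of radius $2\sqrt n\,r$ around $y_0$ and $2y_0$. Then (12) holds on each ball. For $j=0,1$, the point $y_j'=\widehat h(2y_j)/2$ satisfies

$$\|y'_j-y_j\|\le\kappa/2,\qquad|\gamma e(y'_j)-\Phi(2y_j)|\le\kappa^2.$$

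Therefore

$$nr^2/4-\sqrt n\,r\kappa\le E(y_0')-E(y_1')\le C\kappa r.$$

This is impossible for $\kappa=c_0r$ with $c_0$ small. One of the balls thus contains a point $x$ at which $w=\widehat h(x)-x$ has norm at least $c_0r$.

The action $\widehat h(x)$ maximizes $2u\cdot x$ plus a function of $u$, so $(\widehat h(x')-\widehat h(x))\cdot(x'-x)\ge0$. It follows that $\|\widehat h(x')-x'\|\ge c_0r/4$ whenever $x'-x$ has length at most $c_0r/4$ and makes an angle at most $\pi/3$ with $w$. These points fill a volume at least $cr^n$. There are at least $cr^{-n}$ choices of $y_0$, and the resulting sets have bounded overlap. Summing and using (1) proves the claim. ■

## VI. Regulation Problems

Assumption 1 concerns the unknown solution. We now derive it from conditions on the model, allowing nonconcave rewards and saturated inputs. The tools are classical: a stable manifold near the goal [17], and Sard's theorem away from it, as in the theory of conjugate points [18].

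*Assumption 3 (Analytic regulation):* The origin is interior to $X$ and to $U$, and:

3.1. $f(x,u)$ is the projection of $a(x)+Bu$ onto $X$. The map $a$ is real analytic near $X$, with $a(0)=0$ and $Da$ everywhere invertible.

3.2. $\rho(x,u)=-q(x)-\frac12u^{\mathrm T}Ru$, with $R$ positive definite. The function $q$ is real analytic near $X$, with $q(0)=0$ and $q(x)\ge c\|x\|^2$.

3.3. The discounted linear-quadratic problem with data $Da(0),B,\nabla^2q(0),R$ has finite value $-\frac12x^{\mathrm T}\Pi x$. Its optimal closed loop has all eigenvalues inside the unit circle.

Let $X^\circ$ be the set of initial states from which every optimal trajectory stays in $\operatorname{int}X$ and tends to $0$.

*Proposition 4 (Regularity almost everywhere):* Under Assumption 3, $X^\circ$ is an open neighborhood of $0$, and almost every point of $X^\circ$ is interior to a regular set. Near each such point, cubic B-splines give a loss $O(\delta_x^4+\delta_u^2)$. If $a$ is linear and $q$ is quadratic, the loss is $O(\delta_u^2)$ for all sufficiently small $\delta_x$.

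*Proof:* *Step 1 (A local solution).* With costates $\lambda_k$, the unconstrained optimality conditions are

$$\lambda_k=-\nabla q(x_k)+\gamma Da(x_k)^{\mathrm T}\lambda_{k+1},\tag{14}$$

together with $Ru_k=\gamma B^{\mathrm T}\lambda_{k+1}$ and $x_{k+1}=a(x_k)+Bu_k$. They define an analytic map $(x_k,\lambda_k)\mapsto(x_{k+1},\lambda_{k+1})$ that multiplies the form $d\lambda\wedge dx$ by $1/\gamma$. The eigenvalues of its linearization at $0$ thus come in pairs $z,1/(\gamma z)$.

By Assumption 3.3, the fixed point is hyperbolic, with stable subspace $\lambda=-\Pi x$. The stable manifold theorem gives an invariant analytic graph $\lambda=\pi(x)$ tangent to this subspace. Let $h$ be the corresponding feedback, $g$ its closed loop, and $V$ its return. Near $0$, the map $g$ is a contraction in an ellipsoidal norm. The function $V$ is analytic, since its series converges uniformly on a small complex ellipsoid.

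Both $\nabla V$ and $\pi$ solve

$$y=-\nabla q-Dh^{\mathrm T}Rh+\gamma Dg^{\mathrm T}(y\circ g),$$

so they coincide. Hence $h(x)$ is a critical point of $Q_V(x,\cdot)$, whose Hessian at the origin is $-R-\gamma B^{\mathrm T}\Pi B$. For small $x$ and $u$, this gives

$$V(x)-Q_V(x,u)\ge c\|u-h(x)\|^2.\tag{15}$$

*Step 2 (The local solution is optimal).* Near $0$, we have $c\|x\|^2\le-V^*\le-V\le C\|x\|^2$. An optimal action $u$ and its successor $x'$ are therefore $O(\|x\|)$. Since $q\ge c|V^*|$, there is $\vartheta<1$ with $\gamma|V^*(x')|\le\vartheta|V^*(x)|$. Put $e=V^*-V$, so that $0\le e\le C|V^*|$. By (15),

$$e(x)+c\|u-h(x)\|^2\le\gamma e(x').\tag{16}$$

For each fixed $k$ and sufficiently small $x$, iteration gives $e(x)\le\gamma^ke(x_k)\le C\vartheta^k\|x\|^2$. Thus $e(x)=o(\|x\|^2)$, and (16) gives $u=h(x)+o(\|x\|)$. Optimal trajectories therefore remain in a small ellipsoid. Iterating (16) indefinitely shows that $e=0$ there.

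For $u$ bounded away from $0$, we have $\Gamma(x,u)\ge\frac12u^{\mathrm T}Ru-C\|x\|^2$. Together with (15), this shows that a small closed ellipsoid $\mathcal E$ is regular.

*Step 3 (Removing a null set).* The set of optimal action sequences is compact in $U^{\mathbb N}$ and upper semicontinuous in the initial state. Hence $X^\circ$ is the union over $T$ of the open sets $X_T$ from which all optimal trajectories stay in $\operatorname{int}X$ and have $x_T\in\operatorname{int}\mathcal E$. Fix $T$, and define

$$J(x,\mathbf u)=\sum_{k<T}\gamma^k\rho(x_k,u_k)+\gamma^TV^*(x_T).$$

Then $V^*=\max_{\mathbf u\in U^T}J$. The same formula is analytic on an open set $\mathcal O\subset\mathbb R^n\times\mathbb R^{mT}$ containing all optimal pairs with $x\in X_T$. In particular, $V^*$ is locally Lipschitz on $X_T$. With $\lambda_T=\nabla V^*(x_T)$ and (14),

$$\nabla_xJ=\lambda_0,\qquad\nabla_{u_k}J=\gamma^k(\gamma B^{\mathrm T}\lambda_{k+1}-Ru_k).\tag{17}$$

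For a face $F$ of the box $U^T$, let $\mathbf v$ denote its free coordinates, and hold the others at their bounds. We claim that $(x,\mathbf v)\mapsto\nabla_{\mathbf v}J$ is a submersion on $\mathcal O$. By symmetry of the Hessian, it suffices to show that a variation $\dot{\mathbf v}$ with $J_{x\mathbf v}\dot{\mathbf v}=0$ and $J_{\mathbf{vv}}\dot{\mathbf v}=0$ vanishes.

Such a variation has $\dot x_0=\dot\lambda_0=0$. If $\dot x_k=\dot\lambda_k=0$, then (14) gives $\dot\lambda_{k+1}=0$. By (17), the free coordinates of $R\dot u_k$ vanish, so $\dot u_k^{\mathrm T}R\dot u_k=0$. Thus $\dot u_k=0$ and $\dot x_{k+1}=0$, and the claim follows by induction.

The set $M_F=\{\nabla_{\mathbf v}J=0\}$ is therefore an analytic manifold of dimension $n$. Remove from $X_T$ the following null sets, for all faces $F$:

- The critical values of the projection $M_F\to\mathbb R^n$, which are null by Sard's theorem. The critical points are those where $J_{\mathbf{vv}}$ is singular.
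- The projections of the points where a component of $\nabla_{\mathbf u}J$ vanishes without vanishing on a neighborhood in $M_F$. These are null by analyticity.
- The points where $V^*$ is not differentiable, which are null by Rademacher's theorem.

*Step 4 (Quadratic growth).* Let $\bar x$ be a remaining state. Every maximizer has $\lambda_0=\nabla V^*(\bar x)$. Given $(x_k,\lambda_k)$, equation (14) determines $\lambda_{k+1}$. By (17), $u_k$ must then be the unique maximizer over $U$ of $\gamma\lambda_{k+1}^{\mathrm T}Bu-\frac12u^{\mathrm T}Ru$. So the maximizer $\bar{\mathbf u}$ is unique.

Let $F$ be the smallest face containing $\bar{\mathbf u}$. On it, $J_{\mathbf{vv}}$ is negative definite, and $M_F$ is locally an analytic graph $\mathbf u(x)$. Along this graph, the derivative of $J$ in each saturated coordinate is either nonzero or identically zero. Call the coordinates of the first kind *strict*.

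Let $\mathcal C$ be the cone of feasible directions at $\bar{\mathbf u}$ that vanish in the strict coordinates. By optimality, $w^{\mathrm T}J_{\mathbf{uu}}w\le0$ on $\mathcal C$. Suppose that equality holds for some $w\ne0$, and enlarge $F$ to a face $F'$ by freeing the coordinates where $w\ne0$. Then $w$ is a local maximizer of this quadratic form on the directions of $F'$, so the Hessian on $F'$ is singular. As $(\bar x,\bar{\mathbf u})\in M_{F'}$, Step 3 excludes this.

Thus $J$ decreases linearly in the strict coordinates and quadratically along $\mathcal C$. Taylor's formula gives

$$J(x,\mathbf u(x))-J(x,\mathbf u)\ge c\|\mathbf u-\mathbf u(x)\|^2\tag{18}$$

for $x$ near $\bar x$ and $\mathbf u\in U^T$ near $\bar{\mathbf u}$. By uniqueness and compactness, (18) extends to all $\mathbf u\in U^T$, after decreasing $c$ and the neighborhood of $\bar x$.

*Step 5 (The regular set).* Let $x_k(x)$ be the trajectory under $\mathbf u(x)$. Each map $x\mapsto x_k(x)$ is a local diffeomorphism. To see this, suppose that a variation along the graph has $\dot x_k=0$. The Hessian in the free coordinates at times $j\ge k$ is a principal submatrix of $J_{\mathbf{vv}}$, hence nonsingular. So $\dot u_j=0$ for $j\ge k$, and $\dot\lambda_k=0$. Going backward, (17), the dynamics, and (14) give successively $\dot u_j=0$, $\dot x_j=0$, and $\dot\lambda_j=0$ for $j<k$. In particular, $\dot x_0=0$.

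It follows that $V^*$ and $h^*$ are analytic near each $x_k(\bar x)$. Apply (18) to a sequence that follows $\mathbf u(x)$ before time $k$, plays $u$, and continues optimally. This gives

$$\gamma^k\Gamma(x_k(x),u)\ge c\|u-h^*(x_k(x))\|^2.$$

Set $K_T=\mathcal E$. For $k=T-1,\dots,0$, choose small closed balls $K_k$ around $x_k(\bar x)$ with $g(K_k)\subset\operatorname{int}K_{k+1}$. Their union with $\mathcal E$ is regular, and Proposition 1.1 applies.

If $a$ is linear and $q$ is quadratic, then $J$ is quadratic on $\mathcal O$, and $\mathbf u(x)$ and $x_k(x)$ are affine. So $V^*$ is locally quadratic near this regular set, and Proposition 1.2 applies. ■

### Discussion

The motion system of [1], with its quadratic reward and with the state bounds enforced by projection, satisfies Assumption 3. Its discounted regulator has poles near $0.91$ and $0.45$. From almost every state in $X^\circ$, a fixed and sufficiently fine cubic partition therefore gives a loss that tends to zero as the action grid alone is refined. Proposition 3 shows that triangular partitions do not have this property in general.

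Our constants and resolution thresholds depend on the regular set. We claim no uniform fourth-order bound near states with several optimal trajectories, or along trajectories that touch $\partial X$. The results are asymptotic, and have not been tested numerically on the coarse grids used in [1].

## VII. Conclusions and Future Work

On smooth, nondegenerate problems, requiring normal fuzzy sets lowers the best order of the policy loss from four to two. Order four is recovered by giving the partition constant moments up to degree three, which leaves the update and its convergence guarantee intact. No single partition has a better worst-case order, but a linear combination of several runs can exceed it.

Two questions remain open. One is the rate of the loss averaged over all initial states, including those near the kinks of $V^*$. The other is how to keep fourth order when the radius of the fuzzy sets varies strongly over the state space, as it does in adaptive partitions.
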